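# Chance Constrained Classification with Translation-Invariant Kernels via Dimension-Free Bernstein Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Bernstein relaxations of chance constraints rely on the classifier being linear in the noise. This paper extends them to kernel classifiers, with no loss in the dimension. For every continuous translation-invariant kernel, a classifier evaluated at a sum of independent random vectors satisfies a Bernstein inequality with absolute constants. Its parameters are the largest standard deviation of a unit-norm classifier over sub-sums, and the displacement in feature space that one summand can cause. If the features are independent and the kernel is also even in each coordinate, the total effect of the noise is sub-Gaussian at the scale of a single feature. Finally, consider scale mixtures of Gaussian kernels, and independent bounded features with exactly known means and variances. Here the classifier agrees with an explicit additive function up to a dimension-free error, which for the Gaussian kernel is of second order in the range of one feature. This yields a safe second order cone program, with a bound on the margin it loses against the exact chance constraints.

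**Keywords** Chance constraints · Kernel classifiers · Bernstein inequalities · Hypercontractivity · SOCP

## 1 Introduction

Measured features are seldom exact, and the boundary between two classes is seldom flat. Ben-Tal, Bhadra, Bhattacharyya and Nath [1] addressed the first difficulty. They required each uncertain training point to be classified correctly with probability $1-\varepsilon$. Using the independence, supports and moments of the features, they replaced this requirement by a cone constraint. Its safety term grows like $\sqrt{\log(1/\varepsilon)}$, where Chebyshev's inequality needs $1/\sqrt\varepsilon$.

Their argument does not reach the second difficulty. It factors a moment generating function over the features, which is impossible for a general kernel classifier. Such a classifier contains interactions of every order. It is not convex, and for the Laplace kernel it need not be Lipschitz.

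The main result of this paper is that translation invariance of the kernel can take the place of linearity. Theorem 1 is a Bernstein inequality for all continuous translation-invariant kernels and all sums of independent random vectors. Up to constants, it contains the classical inequality as a limiting case. Further symmetry makes its parameters explicit, as Table 1 shows. Throughout, *radial* means a scale mixture of Gaussian kernels.

**Table 1** The results and their assumptions. The first three bound the deviation of a classifier from its expected value.

| Kernel | Noise | Conclusion | Result |
|---|---|---|---|
| Translation-invariant | Independent summands | Bernstein inequality | Theorem 1 |
| Radial | Independent bounded summands | Bound by the top covariance eigenvalue and one summand | Corollary 1 |
| Translation-invariant, even in each coordinate | Independent features | Sub-Gaussian at the scale of one feature | Theorem 2 |
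| Radial | Independent bounded features, exact means and variances | Additive reduction and a safe SOCP | Theorem 3, Corollary 2 |

For illustration, take $n$ independent features with unit ranges and the kernel $\exp(-\|x-x'\|^2/2n)$. For a unit-norm classifier, both enclosing the support in a feature-space ball and applying the bounded differences inequality give a safety term of order one. Theorem 2 gives $\sqrt{2\log(1/\varepsilon)/n}$. Theorem 3 identifies the fluctuation itself up to $O(\log(1/\varepsilon)/n)$.

Section 1.1 reviews earlier work. Section 2 proves the inequalities, derives the formulations and examines their sharpness. Section 3 treats test points, and section 4 concludes.

### 1.1 Review of Past Work

For a linear classifier and exact moments, the constraint of [1] has the form
$$y_i(\mathbf w^\top\mu_i-b)\ge 1-\xi_i+\kappa\|\Sigma_i\mathbf w\|_2,\qquad \kappa=\sqrt{2\log(1/\varepsilon)},$$
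with $\Sigma_i$ diagonal. It specializes the scheme of Nemirovski and Shapiro [12]. See [10] for a tighter linear bound, and [14] for the Chebyshev formulation.

Existing nonlinear formulations simplify the passage of the noise through the kernel. Bi and Zhang [3] use a first order Taylor expansion. Xu, Caramanis and Mannor [16] enclose the image of the uncertainty set in a ball. Ben-Tal, Bhadra, Bhattacharyya and Nemirovski [2] put the noise model on the kernel matrix itself. Support measure machines [11] keep only the mean of each point in feature space. El Karoui [8] describes the effect of high-dimensional noise on kernel matrices asymptotically. His work anticipates the damping of the leading term in Theorem 3.

General concentration inequalities do not give our bounds. Talagrand's dimension-free inequality [15] needs convexity. Bounds through the sum of squared one-coordinate differences, or their higher order analogues [4,6], involve quantities that can grow with $n$. For example, for $e^{-\|x\|^2/2}$ on $\{0,d\}^n$ that sum is $n(1-e^{-d^2/2})^2$ at the origin.

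Several tools below are classical: semigroup interpolation, the passage from a bounded square function to exponential moments [7], and Bonami's tensorization argument [5]. The estimate on the discrete cube in Theorem 2 can also be obtained from Finner's inequality [9].

## 2 Maximum-margin Kernel Formulations for Uncertain Data

Let $k(x,x')=k_0(x-x')$ be a real, continuous, positive semidefinite kernel on $\mathbb R^n$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\phi$ a feature map. For uncertain points $X_i$ with labels $y_i$, the problem is
$$\textbf{(K-CCP)}\quad \min_{f\in\mathcal H,\,b,\,\xi\ge0}\ \tfrac12\|f\|^2+C\sum_{i=1}^m\xi_i\quad\text{s.t.}\quad Prob\big(y_i(f(X_i)-b)<1-\xi_i\big)\le\varepsilon. \tag{1}$$
Each constraint must hold for every distribution consistent with the available information. We drop the index $i$ when discussing one point, and use the following notation.

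**Noise** $X=\sum_j\zeta_j$ is a finite sum of independent random vectors, with $\zeta_j$ supported in a set $S_j$. Independent features are the case in which $\zeta_j$ is $X_j$ times the $j$th unit vector.

**Support** $\delta=\max_j\sup_{x,x'\in S_j}\|\phi(x)-\phi(x')\|$. Changing one summand changes $f(X)$ by at most $\delta\|f\|$.

**2nd Moment** With $\zeta'_j$ an independent copy of $\zeta_j$, and $U$ ranging over subsets of the summands,
$$\Gamma_1^2=\max_U\sup_{\|f\|\le1}\operatorname{Var}f\Big(\sum_{j\in U}\zeta_j\Big),\qquad \Gamma_2^2=\sup_{\|f\|\le1}\frac14\sum_j\mathbf E\big(f(\zeta_j-\zeta_j')-f(\zeta_j'-\zeta_j)\big)^2 .$$
We set $\Gamma=\min(\Gamma_1,\Gamma_2)$.

The symbol $\lesssim$ hides an absolute constant, and $\|\cdot\|_p$ is the $L^p$ norm. We use Hoeffding's lemma and the classical Bernstein inequality [6]. The latter states that independent centered variables with $|W_j|\le B$ and total variance at most $v$ satisfy
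$$Prob\Big(\sum W_j>\sqrt{2vL}+BL/3\Big)\le e^{-L},\qquad \Big\|\sum W_j\Big\|_p\lesssim\sqrt{pv}+pB\quad(p\ge2). \tag{2}$$

### 2.1 Formulations for All Translation-Invariant Kernels

**Theorem 1** *Let $k$ be continuous and translation-invariant, and let $X$ be a sum of independent random vectors. Put $K=19(\Gamma+\delta)$. If $\|f\|\le1$, $\lambda\ge0$ and $\lambda\delta\le1$, then*
$$\log\mathbf E\,e^{\lambda(f(X)-\mathbf Ef(X))}\le2\lambda^2K^2. \tag{3}$$
*Consequently, for all $f\in\mathcal H$ and $0<\varepsilon<1$,*
$$Prob\Big(f(X)-\mathbf Ef(X)>\big[38\kappa(\Gamma+\delta)+\delta\log(1/\varepsilon)\big]\|f\|\Big)\le\varepsilon. \tag{4}$$

*Proof* We may assume $\delta>0$. By Bochner's theorem, $k_0$ is the Fourier transform of a finite symmetric measure $\nu$. Write $e(x)$ for the function $\omega\mapsto e^{\mathrm i\omega^\top x}$. The map sending $h$ to the function $x\mapsto\int h\,e(x)\,d\nu$ is an isometry from $L^2(\nu)$ onto $\mathcal H+\mathrm i\mathcal H$. The bounds defining $\Gamma_1,\Gamma_2$ extend to complex functions by adding the bounds for the real and imaginary parts.

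Define the following functions of $\omega$:
$$\psi_j=\mathbf E\,e(\zeta_j),\qquad q_j=1-|\psi_j|^2=\mathbf E|e(\zeta_j)-\psi_j|^2,\qquad D=\sum_jq_j .$$
The definition of $\delta$ gives
$$\|e(x)-\psi_j\|_\nu\le\delta\quad(x\in S_j),\qquad \int q_j^2\,d\nu\le\int q_j\,d\nu\le\delta^2. \tag{5}$$
For deterministic $h_j,b_j$ with $\|b_j\|_\nu\le\beta$, the Cauchy–Schwarz inequality gives
$$\sum_j\mathbf E\Big|\int h_jb_j\,(e(\zeta_j)-\psi_j)\,d\nu\Big|^2\le\beta^2\int\sum_j|h_j|^2q_j\,d\nu. \tag{6}$$
For $0\le u\le1$, let $P_u=\prod_l(1-uq_l)$ and $P_{u,j}=\prod_{l\ne j}(1-uq_l)$. Then
$$u\sum_jq_jP_{u,j}\le1,\qquad \int_0^1\sum_jq_jP_{u,j}\,du=1-P_1\le1. \tag{7}$$
The first expression is the probability of exactly one success in independent trials. Finally, set
$$A_jh=\int h\,\bar\psi_j\,(e(\zeta_j)-\psi_j)\,d\nu,\qquad [h]^2=\sum_j\mathbf E|A_jh|^2 .$$
The following lemma controls the seminorm $[\,\cdot\,]$ on a band of frequencies.

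**Lemma 1** *If $N\ge1$ and $h$ vanishes outside $\{D\le N\}$, then $[h]\le\sqrt{8N}\,(\Gamma+\delta)\|h\|_\nu$.*

*Proof* We first prove the bound with $\Gamma_1$. Fix $g\in L^2(\nu)$ and a set $U$. Evaluate the function represented by $g\prod_{l\in U}\bar\psi_l$ at $\sum_{l\in U}\zeta_l$, and call the result $Y$. For $j\in U$,
$$\mathbf E[Y\mid\zeta_j]-\mathbf EY=A_j\Big(g\prod_{l\in U\setminus\{j\}}(1-q_l)\Big).$$
These are projections of $Y-\mathbf EY$ on mutually orthogonal subspaces. Their second moments therefore sum to at most $\Gamma_1^2\|g\|_\nu^2$.

Now let $U$ contain each index independently with probability $u>0$. Averaging over $U$, with Jensen's inequality conditionally on $j\in U$, gives
$$u\sum_j\mathbf E|A_j(gP_{u,j})|^2\le\Gamma_1^2\|g\|_\nu^2 .$$
We have $P_u=P_{u,j}-uq_jP_{u,j}$. Apply (6) to the second term, with $h_j=gP_{u,j}$ and $b_j=uq_j\bar\psi_j$. By (5) and (7),
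$$[gP_u]\le\big(\Gamma_1u^{-1/2}+\delta u^{1/2}\big)\|g\|_\nu .$$
Take $u=1/(2N)$. On $\{D\le N\}$ we have $P_u\ge1-uD\ge1/2$, so the choice $g=h/P_u$ proves the bound.

For $\Gamma_2$, use the identity
$$\bar\psi_j(e(\zeta_j)-\psi_j)=\mathrm i\,\mathbf E\big[\sin\omega^\top(\zeta_j-\zeta_j')\mid\zeta_j\big]-\tfrac12\big(|e(\zeta_j)-\psi_j|^2-q_j\big).$$
By Jensen's inequality, the first term contributes at most $\Gamma_2\|h\|_\nu$ to $[h]$. The second term is centered, and (5) and Cauchy–Schwarz give
$$\mathbf E\Big|\int h\,|e(\zeta_j)-\psi_j|^2d\nu\Big|^2\le\delta^2\int|h|^2q_j\,d\nu .$$
Hence it contributes at most $\frac12\delta\sqrt N\|h\|_\nu$. □

Regard $f(\sum x_j)$ as a function $F$ on $\prod S_j$, and let $E_j$ integrate out $x_j$. For $0\le t\le1$ and $u=1-t$, put
$$F_t=\prod_l(tI+uE_l)F,\qquad \Delta_j=(I-E_j)\prod_{l\ne j}(tI+uE_l)F .$$
Then $F_0=\mathbf EF$ and $F_1=F$. Moreover,
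$$\partial_tF_t=\sum_j\Delta_j,\qquad F_t=E_jF_t+t\Delta_j,\qquad E_j\Delta_j=0,\qquad|\Delta_j|\le\delta. \tag{8}$$

**Lemma 2** *There is a function $B(u)$ with $\int_0^1B^2\,du\le K^2$ such that $\sum_jE_j\Delta_j^2\le B(u)^2$ everywhere on $\prod S_j$.*

*Proof* Let $g$ represent $f$, so that $\|g\|_\nu\le1$. Fix a point $(x_l)$. Put $m_l=te(x_l)+u\psi_l$, $M=\prod_lm_l$ and $M_j=\prod_{l\ne j}m_l$. Convexity gives $|m_l|^2\le1-uq_l$. At the fixed point,
$$E_j\Delta_j^2=\mathbf E\Big|\int gM_j\,(e(\zeta_j)-\psi_j)\,d\nu\Big|^2 .$$
Write $M_j=M\bar\psi_j+M_jb_j$, where
$$b_j=1-m_j\bar\psi_j=t\big(1-e(x_j)\bar\psi_j\big)+uq_j .$$
Since $|1-e(x_j)\bar\psi_j|=|e(x_j)-\psi_j|$, (5) gives $\|b_j\|_\nu\le\delta$. Thus, by (6),
$$\Big(\sum_jE_j\Delta_j^2\Big)^{1/2}\le[gM]+\delta\Big(\int|g|^2\sum_jq_jP_{u,j}\,d\nu\Big)^{1/2}.$$
The last term does not depend on the point. By (7), its norm in $L^2(du)$ is at most $\delta$.

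To bound $[gM]$, partition the frequencies into $\Omega_0=\{D\le1\}$ and $\Omega_a=\{2^{a-1}<D\le2^a\}$ for $a\ge1$. Let $c_a=\|g1_{\Omega_a}\|_\nu$, so that $\sum c_a^2\le1$. On $\Omega_a$ we have $|M|\le e^{-uD/2}\le e^{1/4}e^{-u2^a/4}$. Lemma 1 gives
$$[gM]\le\sqrt8\,e^{1/4}(\Gamma+\delta)\sum_a2^{a/2}e^{-u2^a/4}c_a .$$
This bound is also independent of the point. The integral over $u\ge0$ of the square of the sum is
$$4\sum_{a,a'}\frac{2^{(a+a')/2}}{2^a+2^{a'}}\,c_ac_{a'}\le4\sum_{a,a'}2^{-|a-a'|/2}c_ac_{a'}\le4(3+2\sqrt2)<24 .$$
Since $8\cdot24\sqrt e<18^2$, the two majorants together have norm at most $18(\Gamma+\delta)+\delta\le K$. □

Let $s=\lambda t$. We use (8), the inequality $y(e^y-1)\le2y^2$ for $|y|\le1$, and $E_je^{s\Delta_j}\ge1$. They give
$$E_j[\Delta_je^{s\Delta_j}]\le2s\,E_j[\Delta_j^2]\,E_j[e^{s\Delta_j}].$$
Multiply by $e^{\lambda E_jF_t}$, take expectations and sum over $j$. By Lemma 2,
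$$\frac{d}{dt}\log\mathbf Ee^{\lambda F_t}\le2\lambda^2B(1-t)^2 .$$
Integration gives (3). Markov's inequality with $\lambda=\min(\kappa/(2K),1/\delta)$ gives (4). □

Let $R_i$ be any upper bound on the bracket in (4) for the $i$th point. Applying the theorem to $-y_if$ shows that the constraint in (1) follows from
$$\textbf{(K-B)}\qquad y_i\big(\mathbf Ef(X_i)-b\big)\ge1-\xi_i+R_i\|f\|. \tag{9}$$
Geometrically, (9) replaces the point by a ball of radius $R_i$ about $\mathbf E\phi(X_i)$. When these centers are known, $f$ may be restricted to their span, and the problem is an SOCP.

If the admissible distributions allow any summand to be frozen, then $\Gamma_1$ is at most the worst-case standard deviation of a unit-norm classifier. Chebyshev's inequality multiplies that quantity by about $\varepsilon^{-1/2}$, and (4) multiplies it by $O(\kappa)$.

The parameters can be made explicit for radial kernels. These are the kernels
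$$k(x,x')=\int_0^\infty e^{-r^2\|x-x'\|^2/2}\,d\pi(r),$$
with $\pi$ a probability measure. By Schoenberg's theorem [13], they are exactly the continuous normalized functions of Euclidean distance that are positive definite in every dimension. They include the Gaussian, Laplace, Matérn and rational quadratic kernels. Let $\rho(t)$ be the feature-space distance between points at distance $t$. Then $\rho(t)^2$ is within absolute factors of $\int\min(1,r^2t^2)\,d\pi$.

Let $\gamma_n$ be the standard Gaussian measure. As feature space we use the real Hilbert space
$$\mathcal F=\{w\in L^2(\pi\otimes\gamma_n):w(r,-\omega)=\overline{w(r,\omega)}\},\qquad\phi(x)=e^{\mathrm ir\omega^\top x}.$$
Each $w$ defines $f=\langle w,\phi(\cdot)\rangle$ with $\|f\|\le\|w\|$, and each $f\in\mathcal H$ has such a representation with equality. In particular, $f=\int f_r\,d\pi$, where $f_r$ is a Gaussian-kernel classifier of scale $r$ and $\int\|f_r\|^2d\pi\le\|f\|^2$.

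**Corollary 1** *Let $k$ be radial and let $X$ be a sum of independent random vectors. Suppose each $S_j$ has diameter at most $d$, and $\operatorname{cov}X\preceq\sigma^2I$. For $f\in\mathcal H$ and $0<\varepsilon\le1/2$, with probability at least $1-\varepsilon$,*
$$f(X)-\mathbf Ef(X)\lesssim\Big(\rho(\sigma)\sqrt{\log(1/\varepsilon)}+\rho(d)\log(1/\varepsilon)\Big)\|f\| .$$

*Proof* Consider first the Gaussian kernel with $r=1$. A unit-norm classifier has the form
$$f(x)=e^{-\|x\|^2/2}\sum_q\langle w_q,x^{\otimes q}\rangle/\sqrt{q!},\qquad\sum_q\|w_q\|^2=1 .$$
Write $w_qx$ for contraction in the first index. By Cauchy–Schwarz,
$$\tfrac14(f(x)-f(-x))^2\le e^{-\|x\|^2}\sum_{q\text{ odd}}\frac{\|x\|^{2q-2}}{q!}\sum_{q\text{ odd}}\|w_qx\|^2\le\sum_{q\text{ odd}}\|w_qx\|^2 .$$
The covariances of the $\zeta_j-\zeta_j'$ sum to $2\operatorname{cov}X$, so $\Gamma_2^2\le2\sigma^2$. Also $\delta\le d$.

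After rescaling, (3) with $\lambda\to0$ and the bound $|f_r|\le\|f_r\|$ show that $f_r(X)$ has standard deviation $\lesssim\min(1,r\sigma+rd)\|f_r\|$. The same holds for every sub-sum. Integrating over $r$ and using Cauchy–Schwarz gives $\Gamma_1\lesssim\rho(\sigma)+\rho(d)$ for $k$. Since $\delta\le\rho(d)$, (4) finishes the proof. □

### 2.2 Formulations using the Support of a Single Feature

Most translation-invariant kernels in use depend only on the numbers $|x_j-x_j'|$. Examples are radial kernels, their coordinatewise rescalings, and $e^{-\|x-x'\|_1}$. For these kernels and independent features, the parameter $\Gamma$ and the large constants disappear.

**Theorem 2** *Suppose $k_0$ is even in each coordinate and the features are independent. Then, for all $f\in\mathcal H$ and $\lambda\in\mathbb R$,*
$$\log\mathbf E\,e^{\lambda(f(X)-\mathbf Ef(X))}\le\lambda^2\delta^2\|f\|^2/2 .$$
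*Hence (9) is safe with $R_i=\kappa\delta_i$.*

*Proof* Let $X'$ be an independent copy of $X$, and let $a$ be an independent uniform point of $\{-1,1\}^n$. Let $Z(a)$ have coordinate $X_j$ where $a_j=1$, and $X_j'$ elsewhere. The pair $(Z(a),Z(-a))$ has the law of $(X,X')$. By Jensen's inequality, it suffices to bound the moment generating function of $f(Z(a))-f(Z(-a))$ for fixed $X,X'$.

Take $\phi(x)=k(x,\cdot)$ and expand $\phi(Z(a))=\sum_Sa^S\Phi_S$, where $a^S=\prod_{j\in S}a_j$. By evenness, $k(Z(a),Z(a'))$ depends only on the coordinatewise product $aa'$. Therefore
$$\langle\Phi_S,\Phi_T\rangle=\mathbf E\,a^Sa'^Tk(Z(a),Z(a'))=0\qquad(S\ne T).$$
Flipping $a_j$ now shows that $4\sum_{S\ni j}\|\Phi_S\|^2\le\delta^2$. Grouping sets by their largest element gives
$$\phi(Z(a))-\phi(Z(-a))=\sum_ja_jB_j,\qquad B_j=2\sum_{|S|\text{ odd},\ \max S=j}a^{S\setminus\{j\}}\Phi_S .$$
The vector $B_j$ depends only on $a_1,\dots,a_{j-1}$ and has norm at most $\delta$. It lies in the fixed subspace $\operatorname{span}\{\Phi_S:\max S=j\}$, and these subspaces are mutually orthogonal.

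Let $f_j$ be the projection of $f$ on the $j$th subspace. Then $|\langle f,B_j\rangle|\le\delta\|f_j\|$ and $\sum\|f_j\|^2\le\|f\|^2$. Integrate out $a_n,\dots,a_1$ in turn, using $\cosh y\le e^{y^2/2}$. □

### 2.3 Formulations using Supports, Means and Variances

Constraint (9) needs $\mathbf Ef(X)$, and it treats all directions in feature space alike. We now remove both limitations for radial kernels, in the exact-moment model of [1].

Assume the features are independent. Feature $j$ lies in a known interval of length at most $d$, and has mean $\mu_j$ and variance $v_j$. Put $V=\sum v_j$ and $Q=\|X-\mu\|^2-V$. Define vectors in $\mathcal F$ by
$$\mathbf g=\exp\Big(\mathrm ir\omega^\top\mu-\tfrac{r^2}2\sum_jv_j\omega_j^2\Big),\qquad \mathbf a_j=1_{\{rd\le1\}}\,\mathrm ir\omega_j\,\mathbf g,\qquad \mathbf c=1_{\{rd\le1\}}\,r^2\mathbf g .$$
For $f=\langle w,\phi(\cdot)\rangle$, let
$$\tilde f(X)=\langle w,\mathbf g\rangle+\sum_j\langle w,\mathbf a_j\rangle(X_j-\mu_j)-\tfrac12\langle w,\mathbf c\rangle Q,\qquad \eta^2=\int\min(1,r^4d^4)\,d\pi .$$
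The function $\tilde f$ is linear in $w$ and is a sum of independent terms, which is the structure the scheme of [12] requires. We always have $\eta\lesssim\rho(d)$. For a Gaussian kernel, $\eta\le r^2d^2$.

**Theorem 3** *There is an absolute constant $C_0$ with the following property. Let $k$ be radial, and let $X$ have independent features with the above supports, means and variances. For all $w\in\mathcal F$ and $0<\varepsilon\le1/2$,*
$$\|f(X)-\tilde f(X)\|_2\le C_0\eta\|w\|,\qquad Prob\Big(|f(X)-\tilde f(X)|>C_0\eta\|w\|\log(1/\varepsilon)\Big)\le\varepsilon .$$

*Proof* By Markov's inequality with $p=2+\log(1/\varepsilon)$, it suffices to show
$$\|f(X)-\tilde f(X)\|_p\lesssim p\,\eta\|w\|\qquad(p\ge2). \tag{10}$$
We first dispose of the interactions between features. A subscript $-j$ denotes the tensor product over all positions other than $j$.

**Lemma 3** *Let $\phi_j$ be independent random unit vectors in real separable Hilbert spaces. Suppose each has range of diameter at most $d$, and let $\psi_j=\mathbf E\phi_j$. If $p\ge2$, $0<40pd^2\le1$ and $\|w\|\le1$, then*
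$$\Big\|\Big\langle w,\ \bigotimes\phi_j-\bigotimes\psi_j-\sum_j(\phi_j-\psi_j)\otimes\psi_{-j}\Big\rangle\Big\|_p\le20pd^2 .$$

*Proof* Extend the pairing bilinearly to the complexified spaces. We claim that for complex $z$ with $|z|=(10pd^2)^{-1/2}\ge2$, and all complex $w$,
$$\Big\|\Big\langle w,\bigotimes_j\big(\psi_j+z(\phi_j-\psi_j)\big)\Big\rangle\Big\|_p\le\|w\|. \tag{11}$$

Consider one factor, with $\|w\|=1$ and $W=\langle w,\phi\rangle$. Multiply $w$ by a phase so that $\mathbf EW=1-\theta$ with $0\le\theta\le1$. The variable $T=\|w-\phi\|$ satisfies $\mathbf ET^2=2\theta$ and $T\le\mathbf ET+d$. Two values $\phi,\phi'$ have equal norms, so
$$|W-W'|=\big|\big\langle w-\tfrac12(\phi+\phi'),\phi-\phi'\big\rangle\big|\le d(T+T')/2 .$$
Thus $|W-\mathbf EW|\le d(T+\mathbf ET)/2$. Put $\alpha=|z|d=(10p)^{-1/2}\ge d$ and $Z=z(W-\mathbf EW)$. Then
$$\mathbf E|Z|^2\le2\alpha^2\theta,\qquad|Z|\le2\alpha\max(\sqrt\theta,d)\le1 .$$
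Let $Y=2(1-\theta)\operatorname{Re}Z+|Z|^2$. We have $|Y|\le3|Z|$ and $\mathbf EY\le2\alpha^2\theta$. The inequality $y\le e^{y-1}$ gives
$$|1-\theta+Z|^p\le e^{p(Y-\theta)/2}.$$
If $\theta\ge d^2$, then $|Y|\le6\alpha\sqrt\theta$ and we apply Hoeffding's lemma. Otherwise $|pY/2|\le3p\alpha^2<1$, and we apply $e^y\le1+y+y^2$. In both cases,
$$\log\mathbf Ee^{pY/2}\le p\alpha^2\theta+\tfrac92p^2\alpha^2\theta\le5p^2\alpha^2\theta=p\theta/2 .$$
This proves (11) for one factor.

For more factors, write $w=\sum_l\mathbf e_l\otimes w_l$ with $(\mathbf e_l)$ an orthonormal basis of the first space. Let $\Xi$ be the product of the remaining factors. Apply the one-factor case conditionally on $\Xi$, then Minkowski's inequality in $L^{p/2}$, then induction. The square of the left side of (11) is at most
$$\Big\|\sum_l|\langle w_l,\Xi\rangle|^2\Big\|_{p/2}\le\sum_l\|\langle w_l,\Xi\rangle\|_p^2\le\|w\|^2 .$$

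The pairing in (11) is a polynomial in $z$. By Cauchy's formula, its $q$th coefficient has $L^p$ norm at most $(10pd^2)^{q/2}$ when $\|w\|\le1$. Summing over $q\ge2$ proves the lemma. □

We now prove (10) for the Gaussian kernel with $r=1$, assuming $\mu=0$, $d\le1$ and $\|w\|=1$. Products of functions of separate coordinates $\omega_j$ are tensor products. Put
$$\phi_j=e^{\mathrm i\omega_jX_j},\qquad\psi_j=\mathbf E\phi_j,\qquad g_j=e^{-v_j\omega_j^2/2},\qquad\psi=\prod_j\psi_j .$$

*Preliminary estimates.* We have $v_j\le d^2/4$. Also $\|\psi_j\|^2=\mathbf Ee^{-(X_j-X_j')^2/2}\le1-2v_j/3$ and $\|g_j\|^2=(1+2v_j)^{-1/2}$. Hence both norms are at most $e^{-v_j/3}$. For any vectors with $\|h_j\|\le e^{-v_j/3}$, expanding the square gives
$$\Big\|\sum_jz_j\otimes h_{-j}\Big\|^2\lesssim e^{-2V/3}\Big(\sum_j\|z_j\|^2+\Big(\sum_j|\langle z_j,h_j\rangle|\Big)^2\Big). \tag{12}$$

The characteristic functions $\psi_j,g_j$ share their first two moments. Taylor's theorem therefore gives
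$$|\psi_j-g_j|\lesssim v_jd|\omega_j|^3,\qquad|\operatorname{Re}\psi_j-g_j|\lesssim v_jd^2\omega_j^4 .$$
Take $z_j=\psi_j-g_j$ and $h_j=g_j+sz_j$ with $0\le s\le1$. Then $\|z_j\|\lesssim v_jd$. Since $\operatorname{Im}\psi_j$ is odd, $|\langle z_j,h_j\rangle|\lesssim v_jd^2$. The derivative of $\bigotimes h_j$ in $s$ is the sum on the left of (12), so
$$\|\psi-\mathbf g\|\lesssim d^2(1+V)e^{-V/3}. \tag{13}$$
Finally, (2) and Hoeffding's inequality give
$$\|Q\|_p\lesssim d\sqrt{pV}+pd^2,\qquad\|\mathbf u^\top X\|_p\lesssim d\sqrt p\,\|\mathbf u\|\quad(\mathbf u\in\mathbb R^n). \tag{14}$$

*The case $40pd^2>1$.* We have $|f|\le1$, $|\langle w,\mathbf g\rangle|\le e^{-V/3}$ and $\sum_j\langle w,\mathbf a_j\rangle^2\le1$. By (14), $\|f-\tilde f\|_p\lesssim1+d\sqrt p+pd^2\lesssim pd^2$.

*The case $40pd^2\le1$.* Let
$$\beta_j(x)=e^{\mathrm i\omega_jx}-\psi_j\big(1+\mathrm i\omega_jx-\tfrac12(x^2-v_j)\big).$$
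Then $f-\tilde f$ is the pairing of $w$ with
$$\Big[\bigotimes\phi_j-\psi-\sum_j(\phi_j-\psi_j)\otimes\psi_{-j}\Big]+\sum_j\beta_j(X_j)\otimes\psi_{-j}+(\psi-\mathbf g)\big(1+\mathrm i\omega^\top X-Q/2\big).$$
Lemma 3 handles the first term.

The second term gives the independent centered variables $W_j=\langle w,\beta_j(X_j)\otimes\psi_{-j}\rangle$. For $x$ in the $j$th interval, Taylor's theorem gives $\|\beta_j(x)\|\lesssim x^2+v_j$. In particular $|W_j|\lesssim d^2$. Since $|\psi_j|^2$ is even,
$$\langle\beta_j(x),\psi_j\rangle=\mathbf Ee^{-(x-X_j)^2/2}-\|\psi_j\|^2\big(1-\tfrac12(x^2-v_j)\big).$$
Both terms on the right equal $1-(x^2+v_j)/2+O(d^2(x^2+v_j))$. The difference is thus $O(d^2(x^2+v_j))$.

Put $B^2=\sum\mathbf EW_j^2$ and $z_j=\mathbf E[W_j\beta_j(X_j)]$. Then $B^2=\langle w,\sum z_j\otimes\psi_{-j}\rangle$. Since $\mathbf E(X_j^2+v_j)^2\lesssim d^2v_j$,
$$\|z_j\|\lesssim d^2\|W_j\|_2,\qquad|\langle z_j,\psi_j\rangle|\lesssim d^3\sqrt{v_j}\,\|W_j\|_2 .$$
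By (12), $B^4\lesssim e^{-2V/3}(d^4+d^6V)B^2$, so $B\lesssim d^2$. Now (2) gives $\|\sum W_j\|_p\lesssim pd^2$.

In the third term, (13) and (14) give $\|\langle w,\psi-\mathbf g\rangle(1-Q/2)\|_p\lesssim pd^2$. What remains is $\mathbf u^\top X$, with $u_j=\langle w,\mathrm i\omega_j(\psi-\mathbf g)\rangle$. Hölder's inequality and $|\psi-\mathbf g|\le2$ give
$$\|\mathbf u\|^2\le\|\mathbf u^\top\omega\|_{L^4(\gamma_n)}\|\psi-\mathbf g\|_{L^4(\gamma_n)}\lesssim\|\mathbf u\|\,\|\psi-\mathbf g\|^{1/2}\lesssim d\|\mathbf u\| .$$
By (14), this part is also $\lesssim pd^2$. The Gaussian case is proved.

*General radial kernels.* For $rd\le1$, apply the Gaussian case to $r(X-\mu)$, absorbing the factor $e^{\mathrm ir\omega^\top\mu}$ into $w(r,\cdot)$. For $rd>1$, the contribution of scale $r$ is at most $2\|w(r,\cdot)\|$. By Minkowski's inequality and Cauchy–Schwarz,
$$\|f-\tilde f\|_p\lesssim p\int\min(1,r^2d^2)\|w(r,\cdot)\|\,d\pi\le p\,\eta\|w\| .$$
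This is (10). □

The reduction works in both directions. Let $0<\varepsilon'\le1/2$ and $h=C_0\eta\|w\|\log(1/\varepsilon')$. For every admissible distribution, label $y$ and threshold $t$,
$$Prob(y\tilde f<t-h)-\varepsilon'\le Prob(yf<t)\le Prob(y\tilde f<t+h)+\varepsilon' .$$
Any upper or lower tail bound for independent sums therefore transfers to the kernel classifier.

To obtain a cone constraint, let $s_j\le d/2$ satisfy $\mathbf Ee^{t(X_j-\mu_j)}\le e^{t^2s_j^2/2}$ for all $t$ and all admissible distributions. Hoeffding's lemma permits $s_j=d/2$, and [1, Lemma 1] gives values that use the moments. With $L=\log(4/\varepsilon)$, define
$$\mathcal R(w)=\sqrt{2L}\,\Big(\sum_js_j^2\langle w,\mathbf a_j\rangle^2\Big)^{1/2}+\tfrac12\Big(d\sqrt{2VL}+\tfrac{d^2L}3\Big)|\langle w,\mathbf c\rangle|+C_0L\eta\|w\| .$$
The formulation is
$$\textbf{(K-SMV)}\quad\min_{w,\,b,\,\xi\ge0}\ \tfrac12\|w\|^2+C\sum_i\xi_i\quad\text{s.t.}\quad y_i(\langle w,\mathbf g_i\rangle-b)\ge1-\xi_i+\mathcal R_i(w).$$
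Projecting $w$ on the span of the vectors $\mathbf g_i,\mathbf a_{ij},\mathbf c_i$ preserves feasibility and does not increase the objective. Hence this is an SOCP with at most $m(n+2)$ weight variables. The Gram matrix has closed form for a Gaussian kernel, and needs one integral over $r$ per entry in general.

**Corollary 2** *Assume the setting of Theorem 3, with $0<\varepsilon\le1/2$. Let $y=\pm1$ and $t\in\mathbb R$.*

*(a) If $y(\langle w,\mathbf g\rangle-b)-\mathcal R(w)\ge t$, then $Prob(y(f(X)-b)<t)\le\varepsilon$ for every admissible distribution.*

*(b) If $Prob(y(f(X)-b)<t)\le\varepsilon$ for some admissible distribution, then, with an absolute constant $C_1$,*
$$y(\langle w,\mathbf g\rangle-b)-\mathcal R(w)\ge t-C_1\big(\rho(d)\sqrt L+\eta L\big)\|w\| .$$

*Proof* (a) The three terms of $\mathcal R$ bound the adverse deviation of the linear part, the quadratic part and $f-\tilde f$. They fail with probabilities at most $\varepsilon/4$, $\varepsilon/2$ and $\varepsilon/4$, by the Chernoff bound, (2) and Theorem 3 respectively.

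(b) Take $\|w\|=1$. Then
$$\sum_j\langle w,\mathbf a_j\rangle^2\le\int_{rd\le1}r^2d\pi,\qquad\|\mathbf c\|^2\le\int_{rd\le1}r^4e^{-2r^2V/3}d\pi .$$
It follows that $d\sqrt V\|\mathbf c\|\lesssim\rho(d)$ and $d^2\|\mathbf c\|\le\eta$. Hence $\mathcal R(w)\lesssim\rho(d)\sqrt L+\eta L$. The same estimates and Theorem 3 give $\|f(X)-\langle w,\mathbf g\rangle\|_2\lesssim\rho(d)$. Since $y(f(X)-b)\ge t$ with probability at least $1/2$, Markov's inequality gives $y(\langle w,\mathbf g\rangle-b)\ge t-O(\rho(d))$. □

So the largest hard margin that the cone constraints certify over $\|w\|\le1$ is within $C_1\max_i(\rho(d_i)\sqrt L+\eta_iL)$ of the largest margin under the exact chance constraints.

### 2.4 Note on the Conservative Nature of the Bounds

- **Theorem 1 contains the linear inequality.** Take $k_0(z)=\tau^{-2}\cos(\tau\mathbf w^\top z)$ and $f(x)=\tau^{-1}\sin(\tau\mathbf w^\top x)$. Then $\|f\|\le1$ and $\Gamma_1^2\le\operatorname{Var}(\mathbf w^\top X)$. Also $\delta$ is at most the largest range of a variable $\mathbf w^\top\zeta_j$. Letting $\tau\to0$ recovers Bernstein's inequality up to constants.

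- **Lipschitz continuity is not enough.** Let $n=N^2$ and $k_0(z)=\mathbf E\cos(\omega^\top z)$, where $\omega_j=2\pi(1/N-B_j)$ and the $B_j$ are independent Bernoulli$(1/N)$ variables. The feature map has Lipschitz constant at most $2\pi n^{-1/4}$. On $\{0,1\}^n$, however, the unit-norm classifier $k_0$ equals $\cos(2\pi\sum x_j/N)$. For fair bits its variance tends to $(1-e^{-\pi^2})^2/2$. Thus $\Gamma$ cannot be dropped from Theorem 1, nor evenness from Theorem 2.

- **The orders in Theorems 2 and 3 are attained.** Use the Gaussian kernel with $r=1$ and fair features $\pm d/2$. Let $n=\lfloor\log_2(1/\varepsilon)\rfloor-1\ge2$ and $nd^2\le1$. The functions $f_q(x)=(\sum x_j/\sqrt n)^qe^{-\|x\|^2/2}/\sqrt{q!}$ have unit norm. With probability greater than $\varepsilon$, all features are positive. On that event $f_1-\mathbf Ef_1\gtrsim d\sqrt n$. Also $f_2-\tilde f_2\gtrsim d^2n$, because $\tilde f_2$ is a constant at most $d^2/(4\sqrt2)$.

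- **The quadratic term and the variances are needed.** Let $f(x)=e^{-\|x\|^2/2}$ and $n=d^{-2}$ be large. Let each feature be $0,d/2,-d/2$ with probabilities $\frac12,\frac14,\frac14$. The linear term of $\tilde f$ vanishes, yet $f(X)$ has standard deviation of order $d$. Moreover $f(X)$ is near $e^{-1/16}$, whereas zero noise has the same means, lies in the same intervals and gives $f=1$.

## 3 Certifying Labels of Uncertain Test Data

Consider a radial kernel and a test point with independent bounded features of known means and variances. Predict the label $y^{pr}=\operatorname{sign}(\langle w,\mathbf g\rangle-b)$.

Since $\mathbf E\tilde f=\langle w,\mathbf g\rangle$, Theorem 3 places $\mathbf Ef(X)$ within $C_0\eta\|w\|$ of $\langle w,\mathbf g\rangle$. For $\delta\|w\|>0$, Theorem 2 then gives
$$Prob\big(y^{pr}(f(X)-b)<0\big)\le\exp\left\{-\frac{\big(|\langle w,\mathbf g\rangle-b|-C_0\eta\|w\|\big)_+^2}{2\delta^2\|w\|^2}\right\}.$$
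This is a nonlinear counterpart of the error measure **OptErr** of [1]. It applies to any fixed classifier in the space, however it was trained.

## 4 Conclusions

The logarithmic dependence on risk in Bernstein relaxations holds for every continuous translation-invariant kernel, whenever the noise is a sum of independent vectors. For radial kernels and independent bounded features, supports, exact means and exact variances suffice for a safe SOCP with a dimension-free bound on the lost margin.

The constants in Theorem 1 have not been optimized, $C_0$ has not been evaluated numerically, and no experiments are reported. Theorem 3 does not cover means or variances known only within intervals, which [1] treats in the linear case.
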